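# Spurious Embedded Mean-Variance Points Caused by Underfunding

Claude

*Autonomous unpublished manuscript*

**Abstract**

The embedding technique for dynamic mean-variance (MV) optimization can return spurious points, i.e. points which are not scalarization optimal. In the asset-liability example of Dang, Forsyth and Li, the observed spurious points are attributed to embedding parameters below the risk-free value. We show that the insolvency rule of that model can also create spurious points above this value. Suppose that the interest rate exceeds inflation and that the horizon is sufficiently long. With discrete rebalancing, jumps and any leverage cap, every sufficiently small funding deficit produces strictly dominated embedded points and a disconnected efficient frontier. With continuous trading and no jumps, all embedded points above the risk-free value are efficient, but some can be spurious. For large leverage caps, this occurs whenever the deficit is positive and below an explicit threshold, which can reach about 42% of the perpetual liability. For any cap, we locate the resulting gaps on a logarithmic scale as the deficit tends to zero. Withdrawal schedules depending on the deficit can produce any finite number of gaps.

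**Keywords:** mean-variance, embedding, spurious points, asset-liability, insolvency, funding ratio

**AMS Classification:** 91G10, 93E20, 90C29

## 1 Introduction

This paper asks whether spurious points caused by nonconvexity actually occur in a standard MV asset-liability problem, and where on the frontier they lie.

### 1.1 Motivation

An endowment pays a fixed, inflation-indexed stream out of a portfolio of stock and cash. Its leverage is capped, and it must stop trading once it is insolvent. Dang, Forsyth and Li [7] use this problem to illustrate the removal of spurious points by a convex hull computation.

The spurious points they report have a simple explanation [7, Remark 4.3]. The embedding parameter $\gamma$ is twice a target for terminal wealth. Targets below the outcome of holding only cash, i.e. $\gamma<\gamma_{rf}$, are of no use to the investor.

It is then natural to ask whether one could dispense with the hull and keep every point with $\gamma>\gamma_{rf}$. The insolvency rule makes the constraints nonconvex, but this alone says nothing about the shape of the frontier. We show that the answer depends on the funding level of the plan.

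### 1.2 Background

#### 1.2.1 Embedding and nonconvexity

The embedding technique is due to [9, 15]. Tse, Forsyth and Li [13] show that the scalarization optimal points (SOPs) are exactly the embedded points which have a supporting line of positive slope. By [7, Theorem 3.1], limit points of the sampled optimizers for a fixed risk aversion are SOPs. Neither result determines which points are spurious in a given model.

When bankruptcy is prohibited, as in [3], the problem is convex. Nonconvex MV sets and multiple local optima are known for finite Markov decision processes [10, 12, 14] and for static portfolios with cardinality constraints [1]. Rook [11] shows that the probability of avoiding ruin need not be quasi-concave in the allocation, which concerns the control rather than the frontier. We know of no earlier result on gaps in the MV frontier caused by insolvency.

#### 1.2.2 Investment with a liability

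Browne [4] studies an investor whose wealth cannot fund a perpetual withdrawal. He shows that investing in proportion to the deficit minimizes a discounted penalty paid at ruin. This gives the leading term of (4.2) below.

We also use three other known ideas: convex duality between ruin problems and stopping problems (see, e.g., [2]), concentration of a shortfall on a rare event by a digital option [5, 8], and the observation that MV criteria penalize overshooting the target [6].

### 1.3 Contributions of this paper

Let $d$ be the initial deficit as a fraction of the value of the perpetual liability. The main results are as follows.

- In the discretely rebalanced model of [7], with interest above inflation, small $d>0$ and a long horizon give an interval of $\gamma>\gamma_{rf}$ whose embedded points are strictly dominated (Theorem 3.1). This cannot happen for an unlevered plan which is funded to its horizon (Proposition 3.1).

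- With continuous trading, no jumps and inflation-indexed withdrawals, we compute the curvature of the embedded value at the fully funded target, in the limit of a long horizon and a large leverage cap. It is negative exactly when $0<d<d_*$, where $d_*$ is explicit. For long horizons and large caps, the hull then discards points which are efficient (Theorem 4.1).

- In the continuous model, for any cap and a general family of withdrawal schedules, we find the logarithmic asymptotics of the embedded value and of the gaps as $d\to0$, for long horizons (Theorem 4.2). Any finite number of gaps can occur (Corollary 4.2).

We do not estimate the required horizons, which may be very long.

Section 2 specifies the models. Sections 3 and 4 treat discrete and continuous trading. Section 5 evaluates the constants, and Section 6 concludes.

## 2 The asset-liability problem and its embedded points

### 2.1 Underlying processes

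The stock follows a jump diffusion with expected return $\eta$, volatility $\sigma>0$, jump intensity $\lambda\ge0$ and lognormal jump sizes. The interest rate is $r<\eta$, and the leverage cap is $q\in(0,\infty)$.

All amounts are discounted to time zero. They are measured in units of $\Lambda$, the present value of the withdrawals if continued forever. Let $w_t$ be the wealth and $L_t$ the value of the withdrawals after time $t$, so that $L_0=1$. Define the surplus
$$X_t=w_t-L_t,\qquad X_0=-d,\quad d<1 .$$
A withdrawal lowers $w$ and $L$ equally, so $X$ changes only through trading gains. Except in Proposition 3.1, we assume $d>0$. For withdrawals indexed at an inflation rate $f$, we assume $\rho=r-f>0$.

**Model D (discrete rebalancing).** This is the model of [7, Section 4], with equally spaced dates $t_n=n\Delta$, one of which is the horizon $T$. Here $L_{t_n}=e^{-\rho t_n}$. At each $t_n<T$, after any withdrawal, the investor places an amount $\pi_n\in[0,q(w_{t_n})_+]$ in stock. The stock is liquidated as soon as wealth is nonpositive, even between dates. Withdrawals then continue as debt.

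Let $R_{n+1}>-1$ be the discounted stock return over $[t_n,t_{n+1}]$. These returns are i.i.d., with all moments finite and mean $\bar R>0$. Writing $X_n=X_{t_n}$, we have
$$X_{n+1}=X_n+\pi_nR^*_{n+1},\qquad 0\le\mathbb E[R^*_{n+1}\mid\mathcal F_{t_n}]\le\bar R. \tag{2.1}$$
Here $R^*_{n+1}$ is the return stopped at liquidation, and the bounds follow from optional sampling. If $\pi_n\le w_{t_n}$, no liquidation occurs within the period.

**Model C (continuous trading).** Here $\lambda=0$, and $L$ is continuous, positive, nonincreasing and tends to zero. With $\theta=(\eta-r)/\sigma$ and a Brownian motion $Z$,
$$dX_t=\sigma\pi_t(\theta\,dt+dZ_t).$$
We require $0\le\pi_t\le qw_t$ before the ruin time $\tau=\inf\{t:w_t=0\}$, and $\pi_t=0$ afterwards. In particular, $X\ge-1$. The process $X$ is a martingale under the measure $\mathbb Q$ with density $\xi_t=\exp(-\theta Z_t-\theta^2t/2)$.

In both models $X$ is a submartingale. For fixed $T$ and $q$, the leverage cap bounds $\mathbb EX_T$ over all strategies.

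### 2.2 Embedded and scalarization optimal points

Terminal wealth is $W_T=\Lambda e^{rT}(X_T+L_T)$, an increasing affine function of $X_T$. We may therefore work with the set $\mathcal Y$ of achievable pairs $(\mathcal V,\mathcal E)=(\operatorname{Var}X_T,\mathbb EX_T)$ and its closure $\overline{\mathcal Y}$. Minimizing $\mathbb E[W_T^2-\gamma W_T]$ is equivalent to
$$g(c)=\inf_\pi\mathbb E(X_T-c)^2,\qquad\gamma=2\Lambda e^{rT}(c+L_T). \tag{2.2}$$
The value $\gamma_{rf}$ corresponds to $c=-d$. We call $c=0$ the *fully funded target*, since it leaves exactly enough wealth to continue the withdrawals forever.

**Definition 2.1.** The embedded points for the target $c$ form the nonempty set
$$\mathcal Y_Q(c)=\{(\mathcal V,\mathcal E)\in\overline{\mathcal Y}:\mathcal V+(\mathcal E-c)^2=g(c)\}.$$
An *SOP* minimizes $\mu\mathcal V-\mathcal E$ over $\overline{\mathcal Y}$ for some $\mu>0$. An embedded point is *spurious* if it is not an SOP. A point of $\overline{\mathcal Y}$ is *dominated* if a different point of $\mathcal Y$ has no larger variance and no smaller mean. Otherwise it is *efficient*.

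Every SOP is efficient. Directly from the definitions,
$$\mathcal V\ge g(\mathcal E)\ \text{ on }\overline{\mathcal Y},\qquad \mathcal V\le g(c)\ \text{ and }\ |\mathcal E-c|\le\sqrt{g(c)}\ \text{ on }\mathcal Y_Q(c). \tag{2.3}$$
The function $g(c)-c^2$ is concave, being an infimum of affine functions. Since the investor may stop investing, $g$ is nonincreasing in $T$. It is also nonincreasing in $q$.

**Lemma 2.1 (One-sided support).** *If $(\mathcal V,\mathcal E)\in\mathcal Y_Q(c_0)$ is an SOP, then*
$$g(c)\ge g(c_0)+2(c_0-\mathcal E)(c-c_0)$$
*either for all $c\ge c_0$ or for all $c\le c_0$.*

*Proof.* Translate so that $c_0=0$. Every $(\mathcal V',\mathcal E')\in\mathcal Y$ satisfies $\mathcal V'\ge\mathcal V+(\mathcal E'-\mathcal E)/\mu$. Suppose that $1/\mu\ge-2\mathcal E$, and let $c\ge0$. If $\mathcal E'\le\mathcal E$, then
$$\mathcal V'+(\mathcal E'-c)^2\ge g(0)-2c\mathcal E'\ge g(0)-2c\mathcal E.$$
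If $\mathcal E'\ge\mathcal E$, then
$$\mathcal V'+(\mathcal E'-c)^2\ge\mathcal V-2\mathcal E(\mathcal E'-\mathcal E)+(\mathcal E'-c)^2=g(0)-2c\mathcal E+(\mathcal E'-c-\mathcal E)^2 .$$
If $1/\mu\le-2\mathcal E$, take $c\le0$ and interchange the two cases. □

## 3 Dominated points under discrete rebalancing

This section concerns Model D. The market parameters, $\rho$, $\Delta$ and $q$ are fixed.

### 3.1 Preliminaries

An underfunded investor must make her gains before the money runs out. If her target is close, the required positions risk overshooting it. A more distant target leaves room for these positions.

**Lemma 3.1 (Nearby targets).** *Let $K\ge2$. There is a constant $C$ such that, for all small $d$ and all $T$ with $L_T\le d/2$,*
$$g(c)\ge d^2\exp\{-C(\log\log(1/d))^2\}\qquad\text{whenever }\ d/K\le c+d\le Kd .$$

*Proof.* We need only consider strategies with $\mathbb E(X_T-c)^2\le d^2/(4K^2)$. Let $N=O(\log(1/d))$ be the first index with $L_{t_N}\le d/2$.

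If $X_N\le-d/2$, the investor is insolvent and $X_T=X_N$. Thus $X_N\ge\min(X_T,-d/2)$ in all cases, and
$$\mathbb EX_N\ge\min(c,-d/2)-\mathbb E|X_T-c|\ge-d+\frac d{2K}.$$
By (2.1), some $n<N$ has $\mathbb E\pi_n\ge d/(2KN\bar R)$.

Put $M=2K(K+1)N\bar R$. Let $A$ be the event that $R_{n+1}\ge M$ and that, throughout $[t_n,t_{n+1}]$, the discounted price stays above $1-1/q$ times its value at $t_n$. This event is independent of $\mathcal F_{t_n}$. On $A$ no position is liquidated during the period, so $X_{n+1}\ge X_n+M\pi_n$. Since $X$ is a submartingale,
$$\mathbb E[X_T\mid A]\ge\mathbb EX_n+M\,\mathbb E\pi_n\ge Kd\ge c+d .$$
Hence $\mathbb E(X_T-c)^2\ge d^2\,\mathbb P(A)$.

With probability $e^{-\lambda\Delta}$ there is no jump in the period, and the log price is then a Brownian motion with drift. Conditional on any positive endpoint, it stays above a fixed negative level with probability bounded away from zero. The Gaussian tail therefore gives $\mathbb P(A)\ge\exp\{-C'(\log M)^2\}$. Since $M=O(\log(1/d))$, the result follows. □

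**Lemma 3.2 (A distant target).** *There is $\delta>0$ such that, for all small $d$ and all $T\ge T_0(d)$, some admissible strategy satisfies $\mathbb E(X_T-c^*)^2\le d^{2+\delta}$, where $c^*=2d^{1-\delta}$.*

*Proof.* Take $\pi_n=d$ for $n<N=\lfloor\log(1/d)/(2\rho\Delta)\rfloor$. During these periods $w_{t_n}\ge\sqrt d-(N+1)d$. For small $d$ the strategy is therefore admissible and involves no borrowing. Thus
$$X_N=d(R_1+\dots+R_N-1).$$

Since $R_1>-1$ and $\bar R>0$, we have $\mathbb Ee^{-sR_1}<1$ for some $s>0$. Chernoff's bound gives $\mathbb P(X_N<d)=O(d^{4\delta})$ for some $\delta\in(0,1/4)$.

If $X_N<d$ or $X_N>c^*$, hold cash from $t_N$ onwards. The first event contributes at most
$$(c^*+(N+1)d)^2\,O(d^{4\delta})=O(d^{2+2\delta})$$
to the mean square error. The second contributes at most $\mathbb EX_N^4/(c^*)^2=O(N^4d^{2+2\delta})$.

If $d\le X_N\le c^*$, take $\pi_n=uX_n$, with $0<u\le\min(q,1/2)$, until $X_n\ge c^*$. Then hold cash. The surplus stays positive, so this is admissible. Let $J$ be the number of periods required.

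As $u\to0$, dominated convergence gives $\mathbb E\min\{\log(1+uR_1),1\}\sim u\bar R$. Wald's identity for the walk with these truncated increments yields
$$\mathbb EJ\le\frac{2(\log(c^*/d)+1)}{u\bar R}$$
for small $u$. The overshoot of $c^*$ is at most $uc^*$ times the last return. By Wald's identity again, its second moment is at most $u^2(c^*)^2\,\mathbb ER_1^2\,\mathbb EJ$, which tends to zero with $u$.

If the target has not been reached by time $T$, then $|X_T-c^*|\le c^*$. The probability of this tends to zero as $T\to\infty$. Choosing first $u$ and then $T_0(d)$ makes the contribution of the third event at most $d^3$. □

### 3.2 A disconnected efficient frontier

**Theorem 3.1.** *In Model D there is $\delta>0$ with the following property. For every $K\ge2$, every sufficiently small $d>0$ and every $T\ge T_0(d)$, there is a point $(\mathcal V^*,\mathcal E^*)\in\mathcal Y$ with $\mathcal V^*\le d^{2+\delta}$ and $\mathcal E^*\ge d^{1-\delta}$. It strictly dominates*

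1. *every point of $\overline{\mathcal Y}$ with $d/K\le\mathcal E+d\le Kd$;*
2. *every point of $\mathcal Y_Q(c)$ with $d/K\le c+d\le Kd$.*

*In particular, these embedded points are spurious although $\gamma>\gamma_{rf}$, and the efficient frontier is disconnected.*

*Proof.* Use the strategy of Lemma 3.2, and enlarge $T_0$ so that $L_{T_0}\le d/2$. Its variance is at most $d^{2+\delta}$, and its mean is at least $c^*-d^{1+\delta/2}\ge d^{1-\delta}$.

By (2.3) and Lemma 3.1, the points in (1) have variance at least $d^{2+\delta/2}$. Their means are below $Kd<d^{1-\delta}$. This proves (1).

For (2), invest $(c+d)\bar R/\mathbb ER_1^2$ for one period and then hold cash. For small $d$ this is admissible and involves no borrowing. It gives
$$g(c)\le\vartheta^2(c+d)^2,\qquad\vartheta^2=1-\bar R^2/\mathbb ER_1^2<1.$$
By (2.3), every point of $\mathcal Y_Q(c)$ has $(1-\vartheta)d/K\le\mathcal E+d\le2Kd$. Now apply (1) with a larger $K$.

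Changing the Brownian drift gives an equivalent measure under which $X$ is a martingale. Hence no strategy has zero variance and mean above $-d$, and $(0,-d)$ is efficient. By compactness, there is also an efficient point with mean at least $\mathcal E^*$. By (1), these two points lie in different components of the efficient frontier. □

The next result shows that, without leverage, underfunding is necessary for dominated embedded points.

**Proposition 3.1.** *In Model D, suppose that $q\le1$ and $d\le L_T$, so that cash alone meets all withdrawals up to $T$. Then every embedded point is efficient.*

*Proof.* Let $\pi$ be admissible and $s\in[0,1]$. The strategy $s\pi$ has surplus $X_0+s(X_n-X_0)$. Its wealth is
$$sw_{t_n}+(1-s)(L_{t_n}-d)\ge sw_{t_n},$$
so it is admissible.

An embedded point $(\mathcal V,\mathcal E)$ has minimal variance for its mean. A dominating point $(\mathcal V',\mathcal E')\in\mathcal Y$ must therefore have $\mathcal E'>\mathcal E\ge X_0$. Scale its strategy by $s=(\mathcal E-X_0)/(\mathcal E'-X_0)<1$. The result has mean $\mathcal E$, so $s^2\mathcal V'\ge\mathcal V\ge\mathcal V'$. Thus $\mathcal V'=0$, which contradicts the existence of an equivalent martingale measure. □

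## 4 Efficient spurious points under continuous trading

This section concerns Model C, where overshooting can be avoided. Gaps now arise for a different reason. A higher target makes ruin more costly, but it also makes it worthwhile to concentrate the deficit on a rarer event.

### 4.1 Preliminaries

**Proposition 4.1.** *In Model C, $g$ is strictly increasing on $[-d,\infty)$. Every point of $\mathcal Y_Q(c)$ with $c>-d$ is efficient.*

*Proof.* Let $-d\le c<c'$. Stopping any strategy when $X$ reaches $c$ shows that $g(c)\le\mathbb E(c-X_T)_+^2$. Since $X_T\ge-1$,
$$(c'-X_T)_+\ge\frac{c'+1}{c+1}\,(c-X_T)_+,\qquad\text{so that}\qquad g(c')\ge\Big(\frac{c'+1}{c+1}\Big)^2g(c).$$
Also, $\mathbb E[\xi_T(c-X_T)]=c+d$, so the Cauchy–Schwarz inequality gives $g(c)\ge e^{-\theta^2T}(c+d)^2$. Since $g(-d)=0$, strict monotonicity follows.

Suppose that $(\mathcal V',\mathcal E')$ dominates $(\mathcal V,\mathcal E)\in\mathcal Y_Q(c)$. Then $g(\mathcal E')\le\mathcal V'\le\mathcal V\le g(c)$, so $\mathcal E\le\mathcal E'\le c$. This gives $\mathcal V'+(\mathcal E'-c)^2<g(c)$, a contradiction. □

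**Remark 4.1 (Growth from a positive surplus).** If $X>0$, the strategy $\pi=\min(q,\theta/\sigma)X$ is admissible. It makes $X$ a geometric Brownian motion with positive logarithmic drift. Hence any higher target is reached almost surely, without ruin.

### 4.2 An explicit funding threshold

Let $L_t=e^{-\rho t}$. Let $g_\infty$ be the decreasing limit of $g$ as $T,q\to\infty$. The convergence is locally uniform, because $g(c)-c^2$ is concave. Put $\kappa=\theta^2/(2\rho)$, and let $\beta>2$ be the larger root of
$$(\beta-1)(\beta-2)=\kappa\beta. \tag{4.1}$$
Define
$$m=\frac\beta{\beta-1},\qquad\nu=(1-1/\kappa)_+,\qquad p=d^{(\beta-1)\nu}.$$
We will show that
$$g_\infty(c)=\Big(d+\frac{2c}\beta\Big)^\beta-\Big(1-\frac2\beta\Big)p\,c^2+o(c^2),\qquad c\to0. \tag{4.2}$$
By continuity of $g_\infty$, it suffices to consider $c\ne0$. Set
$$y=d+2c/\beta,\qquad z_t=y^{\beta-1}\xi_t/L_t .$$
Then $\log z$ is a Brownian motion with drift $\rho-\theta^2/2$ and volatility $\theta$. We have $\kappa m(m-1)+m=2$ and $\kappa\nu(\nu-1)+\nu=0$. Therefore
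$$L^2z^m,\qquad Lz,\qquad z^\nu\qquad\text{are martingales.} \tag{4.3}$$

**Lemma 4.1.** *The upper bound in (4.2) holds.*

*Proof.* Let $D_t=L_tz_t^{1/(\beta-1)}$ and $X_t=2c/\beta-D_t$, so that $X_0=-d$. The product $\xi D$ is a multiple of $L^2z^m$, and hence a martingale. It follows that $X$ is the surplus generated by $\pi=\theta D/(\sigma(\beta-1))$.

Follow this strategy until the first time $\varsigma$ at which $w=0$ or $X=\min(c,c/\beta)$. This time is finite, since $D_t\to0$. Let $A_c=\{w_\varsigma=0\}$. Off $A_c$, the target has either been reached (if $c<0$) or can be reached by Remark 4.1 (if $c>0$).

The position is bounded before $\varsigma$. If we switch to cash when $w$ first falls to $1/n$, the strategy is admissible for all large $q$. Letting $T\to\infty$ and then $n\to\infty$, bounded convergence gives
$$g_\infty(c)\le\mathbb E[(L_\varsigma+c)^2;A_c].$$

On $A_c$ we have $L_\varsigma\ge\max(-c,0)$ and $L_\varsigma^2z_\varsigma^m=L_\varsigma^2(1+2c/(\beta L_\varsigma))^\beta$. Optional stopping of the positive martingale $L^2z^m$ yields
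$$g_\infty(c)\le y^\beta+c^2\,\mathbb E[\Theta_c;A_c],\qquad\Theta_c=\frac{(L_\varsigma+c)^2-L_\varsigma^2\big(1+2c/(\beta L_\varsigma)\big)^\beta}{c^2}.$$
By Bernoulli's inequality, $\Theta_c\le1$.

Let $z^0$ be the process $z$ for $c=0$, and let $\tau_0$ be its hitting time of $1$. The usual hitting probability for Brownian motion with drift gives $\mathbb P(\tau_0<\infty)=p$.

On $\{\tau_0<\infty\}$, the process $z^0$ crosses $1$ immediately after $\tau_0$. Hence $A_c$ occurs for all small $c$, and $\varsigma\to\tau_0$. Taylor's formula then gives $\Theta_c\to-(1-2/\beta)$.

On $\{\tau_0=\infty\}$ we have $z^0_t\to0$ almost surely. Ruin requires
$$z_\varsigma^{1/(\beta-1)}=1+\frac{2c}{\beta L_\varsigma}\ge1-\frac2\beta.$$
For small $c$ this confines $\varsigma$ to a bounded random interval which does not depend on $c$. On that interval $z^0$ stays away from $1$, so $A_c$ fails for all small $c$.

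The reverse Fatou lemma now gives $\limsup_{c\to0}\mathbb E[\Theta_c;A_c]\le-(1-2/\beta)p$. □

**Lemma 4.2.** *The lower bound in (4.2) holds.*

*Proof.* Put $\Pi(z,L)=\beta zL^2-(L+c)^2$. Let $\Phi(z,L)$ be the supremum of $\mathbb E[\Pi(z_\tau,L_\tau);\tau<\infty]$ over all stopping times, starting from $(z,L)$.

For the ruin time of any admissible strategy, $\mathbb E[\xi_TX_T]=-d$ implies
$$d\le\mathbb E[\xi_\tau L_\tau;\tau\le T]+L_T.$$
The cost of the strategy is at least $\mathbb E[(L_\tau+c)^2;\tau\le T]$. Multiplying the last display by $\beta z_0$ and letting $T\to\infty$, we obtain
$$g_\infty(c)\ge\beta z_0d-\Phi(z_0,1). \tag{4.4}$$

We first record two crude bounds:
$$\Phi\le\beta zL^2\quad\text{for all }z,\qquad\Phi\le L^2(\beta z-1)+2|c|L\quad\text{for }z\ge1. \tag{4.5}$$
The first holds because $zL^2$ is a positive supermartingale. For the second, let $\phi(z)=(\beta-1)z^m$ for $z\le1$, and $\phi(z)=\beta z-1$ for $z\ge1$. This function is positive and $C^1$, and $\phi(z)\ge\beta z-1$. The drift of $L^2\phi(z)$ is zero for $z<1$, and is $\rho L^2(2-\beta z)<0$ for $z>1$. Thus $L^2\phi(z)+2|c|L$ is a positive supermartingale which dominates $\Pi$.

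Now fix $B>1-2/\beta$, and define
$$\widehat\Phi(z,L)=(\beta-1)L^2z^m-2cLz+Bc^2z^\nu .$$
By (4.3), $\widehat\Phi(z_t,L_t)$ is a martingale. With $h(z)=(\beta-1)z^m-\beta z+1$,
$$\widehat\Phi-\Pi=L^2h(z)+2cL(1-z)+c^2(1+Bz^\nu). \tag{4.6}$$
The function $h$ is strictly convex, and $h(z)\sim\frac m2(z-1)^2$ as $z\to1$. Moreover, $\frac m2(1+B)>1$. Hence there is $\epsilon\in(0,1)$ such that (4.6) is a nonnegative quadratic form in $(L,c)$ whenever $|z-1|\le\epsilon$.

Choose $M$ large. For $L\ge M|c|$, the term $L^2h(z)$ then dominates the terms linear in $c$, both for $z\le1-\epsilon$ and at $z=1+\epsilon$. Using (4.5), we get
$$\widehat\Phi\ge\Pi\ \text{ for }z\le1+\epsilon,\qquad\widehat\Phi\ge\Phi\ \text{ at }z=1+\epsilon,\qquad\text{provided }L\ge M|c|.$$

Define $t_c$ by $L_{t_c}=M|c|$. At this time, (4.5) gives $\Phi-\widehat\Phi\le(\beta M^2+2M)c^2z$. Stop at the earlier of $t_c$ and the hitting time of $1+\epsilon$. The strong Markov property and optional stopping give
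$$\Phi(z_0,1)\le\widehat\Phi(z_0,1)+(\beta M^2+2M)c^2\,\mathbb E[z_{t_c};z_{t_c}\le2].$$
The density of $\log z_{t_c}$ is at most $(2\pi\theta^2t_c)^{-1/2}$, and $t_c\to\infty$ as $c\to0$. The last term is therefore $o(c^2)$.

Since $z_0=y^{\beta-1}$, inequality (4.4) becomes
$$g_\infty(c)\ge y^\beta-Bc^2y^{(\beta-1)\nu}-o(c^2).$$
Finally, let $B\downarrow1-2/\beta$. □

**Theorem 4.1.** *Consider Model C with $L_t=e^{-\rho t}$ and $0<d<1$. Then (4.2) holds. The coefficient of $c^2$ in the expansion of $g_\infty$ at zero is negative if and only if*
$$d<d_*:=\left(\frac{\beta-2}{2(\beta-1)}\right)^{\max\{1/(\beta-2),\ (\beta-2)/2\}}. \tag{4.7}$$
*If $d<d_*$, there is $\epsilon>0$ such that, for all sufficiently large $T$ and $q$, every point of $\mathcal Y_Q(c)$ with $|c|\le\epsilon$ is both efficient and spurious.*

*Proof.* Lemmas 4.1 and 4.2 give (4.2). The coefficient of $c^2$ is
$$\chi=\frac{2(\beta-1)}\beta\,d^{\beta-2}-\frac{\beta-2}\beta\,d^{(\beta-1)\nu}.$$
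By (4.1), $\beta-2-(\beta-1)\nu$ equals $\beta-2$ if $\kappa\le1$, and $2/(\beta-2)$ if $\kappa\ge1$. The two cases meet at $\beta=2+\sqrt2$. Thus $\chi<0$ is equivalent to (4.7).

Efficiency follows from Proposition 4.1. Suppose that $\chi<0$ but the claim of spuriousness fails. Then there are $c_n\to0$ and $T_n,q_n\to\infty$, with value functions $g_n$, for which some $(\mathcal V_n,\mathcal E_n)\in\mathcal Y_Q(c_n)$ is an SOP.

By (2.3), the numbers $s_n=2(c_n-\mathcal E_n)$ are bounded. Pass to a subsequence with $s_n\to s$. For every $c$,
$$g_n(c)\le\mathcal V_n+(\mathcal E_n-c)^2=g_n(c_n)+s_n(c-c_n)+(c-c_n)^2 .$$
In the limit, $g_\infty(c)\le g_\infty(0)+sc+c^2$, so $s=g_\infty'(0)$. Along a further subsequence, Lemma 2.1 gives $g_\infty(c)\ge g_\infty(0)+sc$ on one side of zero. This contradicts $\chi<0$. □

### 4.3 Asymptotic location of the gaps

We now fix an arbitrary cap $q$ and allow general withdrawal schedules. Let $k:[0,\infty)\to[0,\infty)$ be continuous, strictly increasing and unbounded. Define the schedule by
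$$t_d(a)=2\theta^{-2}k(a)\log(1/d),\qquad L_{t_d(a)}=d^a\quad(a\ge0), \tag{4.8}$$
with $L_t=1$ for $t\le t_d(0)$. The choice $k(a)=\kappa a$ gives $L_t=e^{-\rho t}$ for every $d$. Put
$$F(b)=\big(\sqrt{1-b}+\sqrt{k(b)}\big)^2,\qquad H(a)=\max_{0\le b\le1}\{b+F(b)-|a-b|\}.$$
Then
$$a+H(a)=\max_{0\le b\le1}\{2\min(a,b)+F(b)\}. \tag{4.9}$$
For $a\in[0,1]$, we also have $H(a)-a\ge\min F>0$.

For a target or a mean $x$, define its *exponent* $a(x)\le1$ by $\max(x,d)=d^{a(x)}$.

**Lemma 4.3.** *There is $T_0(d)$ such that, for each $K\ge2$, as $d\to0$ and uniformly in $T\ge T_0(d)$ and $c$,*
$$g(c)\ge d^{a+H(a)+o(1)}\quad(c\ge-d+d/K),\qquad g(c)\le d^{a+H(a)-o(1)}\quad(-d\le c\le1),$$
*where $a=a(c)$.*

*Proof.* Choose $T_0$ so that $L_{T_0}\le d^2$. We also require that the strategy of Remark 4.1, started at $d$, reach $1$ within time $T_0-t_d(1)$ with probability at least $1-e^{-1/d}$.

*Lower bound.* Write $c=c_+-c_-$. For any admissible strategy, put $U=(L_\tau-c_-)_+\mathbf 1_{\{\tau\le T\}}$. Then $-X_T\le c_-+U+L_T$. Taking expectations under $\mathbb Q$ gives $\mathbb E^{\mathbb Q}U\ge d/(2K)$ for small $d$.

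Values $U\le d/(4K)$ account for at most half of this lower bound. The remaining values lie in $J=O(\log(1/d))$ dyadic intervals. Hence, for some $\ell\in(d/(4K),1]$, the event $A=\{\ell/2<U\le\ell\}$ satisfies
$$\mathbb Q(A)\ge\frac d{4KJ\ell}.$$

Write $\ell/2=d^{b'}$ and $b=\min(b',1)$, so that $b'-b=o(1)$. On $A$, ruin occurs before $t=t_d(b')$. Thus $A\in\mathcal F_t$. For conjugate exponents $s,s'>1$, Hölder's inequality gives
$$\mathbb Q(A)\le e^{(s-1)\theta^2t/2}\,\mathbb P(A)^{1/s'}.$$
Optimizing over $s$, we obtain
$$\sqrt{\log(1/\mathbb P(A))}\le\sqrt{\log(1/\mathbb Q(A))}+\sqrt{\theta^2t/2}.$$
Since $\mathbb Q(A)\ge d^{1-b+o(1)}$, this yields $\mathbb P(A)\ge d^{F(b)+o(1)}$. On $A$,
$$c-X_T=c_++U\ge d^{\min(a,b)}/(8K).$$
The lower bound now follows from (4.9).

*Upper bound.* By Proposition 4.1, it suffices to treat $c\in[d,1]$. Fix $b\in(0,1)$, and put
$$t=t_d(b),\qquad\ell=\frac{\sigma q}{1+\sigma q}\,d^b,\qquad\varphi(x)=\min(x_+,1).$$
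The process $Z^{\mathbb Q}_s=Z_s+\theta s$ is a $\mathbb Q$-Brownian motion. For small $d$, we can choose $x_0$ so that $\ell\,\mathbb E^{\mathbb Q}\varphi(-Z^{\mathbb Q}_t-x_0)=2d$. Define
$$X_s=\mathbb E^{\mathbb Q}\big[d-\ell\,\varphi(-Z^{\mathbb Q}_t-x_0)\mid\mathcal F_s\big],\qquad s\le t.$$
Then $X_0=-d$. The payoff is nondecreasing and $\ell$-Lipschitz in $Z_t^{\mathbb Q}$, so the replicating position satisfies $0\le\pi_s\le\ell/\sigma$. Also, $w_s\ge d^b-\ell=\ell/(\sigma q)$. The strategy is therefore admissible.

We have $\mathbb Q(Z^{\mathbb Q}_t\le-x_0-1)\le2d/\ell$. The Gaussian tail estimate gives
$$x_0/\sqrt{2t}\ge\sqrt{(1-b-o(1))\log(1/d)}.$$
Consequently,
$$\mathbb P(X_t<d)=\mathbb P(Z_t<-x_0-\theta t)\le\exp\Big\{-\big(x_0/\sqrt{2t}+\theta\sqrt{t/2}\big)^2\Big\}\le d^{F(b)-o(1)}.$$

If $X_t<d$, hold cash. The squared error is then at most $(c+\ell)^2\le4d^{2\min(a,b)}$. If $X_t=d$, follow Remark 4.1 until $X=c$. Thus
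$$g(c)\le4d^{2\min(a,b)+F(b)-o(1)}+e^{-1/d}.$$
Let $b$ range over increasingly fine finite subsets of $(0,1)$. By continuity of $F$ and (4.9), the upper bound follows uniformly in $c$. □

Call $a\in[0,1]$ a *record* if $H(a')\le H(a)$ for all $a'\in[0,a]$. Call $a\in(0,1]$ a *strict record* if $H(a')<H(a)$ for all $a'\in[0,a)$.

**Theorem 4.2.** *Consider Model C with the schedule (4.8), any $q>0$ and any $K\ge2$. Let $d\to0$, with $T\ge T_0(d)$.*

1. *Let $I\subset[0,1]$ be a compact set containing no record. For small $d$, no SOP has $\mathcal E\ge-d+d/K$ and $a(\mathcal E)\in I$. Moreover, all embedded points with $c\ge-d+d/K$ and $a(c)\in I$ are efficient and spurious.*
2. *For every strict record $a$, there are SOPs with mean $d^{a+o(1)}$.*

*Proof.* By (2.3) and Lemma 4.3, every point of $\mathcal Y_Q(c)$ with $-d\le c\le1$ satisfies
$$\mathcal E=c+o(\max(c,d)),\qquad\mathcal V\le d^{a(c)+H(a(c))-o(1)}. \tag{4.10}$$

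(1) Suppose that, along a sequence $d\to0$, there are SOPs $(\mathcal V,\mathcal E)$ with $\mathcal E\ge-d+d/K$ whose exponents tend to some $a\in I$. Comparison with $(0,-d)$ gives $\mu\mathcal V\le\mathcal E+d$. Hence, by (2.3) and Lemma 4.3,
$$1/\mu\ge\frac{g(\mathcal E)}{2\max(\mathcal E,d)}\ge d^{H(a)+o(1)}.$$

Choose $a'\in[0,a)$ with $H(a')>H(a)$, and take $(\mathcal V',\mathcal E')\in\mathcal Y_Q(d^{a'})$. By (4.10), $\mathcal E'-\mathcal E\sim d^{a'}$. Scalarization optimality then gives
$$\mathcal V'\ge(\mathcal E'-\mathcal E)/\mu\ge d^{a'+H(a)+o(1)},$$
which contradicts (4.10).

For the embedded points in the statement, (4.10) gives $\mathcal E\ge-d+d/(2K)$ and $a(\mathcal E)=a(c)+o(1)$. The same argument, with $2K$ in place of $K$, shows that they are spurious. They are efficient by Proposition 4.1.

(2) Fix $\epsilon\in(0,a)$. Since $H$ is increasing on $(-\infty,0]$, we can choose $v$ with
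$$\max_{a'\le a-\epsilon}H(a')<v<H(a).$$
Choose also $a_*\in(a-\epsilon,a)$ with $H(a_*)>v$, and put $\mu=d^{-v}$.

By (4.10), the points of $\mathcal Y_Q(d^{a_*})$ have $\mu\mathcal V-\mathcal E\le-d^{a_*}/2$ for small $d$. A minimizer of $\mu\mathcal V-\mathcal E$ over $\overline{\mathcal Y}$ exists, since the means are bounded. It must satisfy $\mathcal E\ge d^{a_*}/2$ and $\mu\mathcal V<\mathcal E$.

The first inequality gives $a(\mathcal E)\le a_*+o(1)$. The second, together with Lemma 4.3, gives $H(a(\mathcal E))\ge v-o(1)$. Thus $a-\epsilon<a(\mathcal E)<a$ for small $d$. Since $\epsilon$ is arbitrary, the result follows. □

**Corollary 4.1 (Inflation-indexed withdrawals).** *In Model C, let $L_t=e^{-\rho t}$, and put*
$$\alpha=\frac12\Big(1+\sqrt{\frac\kappa{\kappa+4}}\Big)<1 .$$
*Fix $q>0$, $K\ge2$ and $\epsilon\in(0,1-\alpha)$. For small $d$ and $T\ge T_0(d)$, no SOP has its mean in $[-d+d/K,\ d^{\alpha+\epsilon}]$. The exponent is sharp: there are SOPs with mean $d^{\alpha+o(1)}$.*

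*Proof.* Here $b+F(b)=1+\kappa b+2\sqrt{\kappa b(1-b)}$. This function is strictly concave, with its maximum at $\alpha$. Hence $H$ is concave, and $\alpha$ is its unique maximizer. The records form the interval $[0,\alpha]$, and $\alpha$ is a strict record. Apply Theorem 4.2. □

Thus an MV investor with a small deficit either accepts nearly all of it, or aims for a surplus of much larger order. No value of $\mu$ selects the efficient points in between.

**Corollary 4.2 (Arbitrarily many gaps).** *Let $0<a_1<b_1<\dots<a_n<b_n<1$. There is a function $k$ for which the set of records is $[0,1]\setminus\bigcup_i(a_i,b_i)$, and the strict records are dense in this set. For the schedules (4.8), any $q>0$, small $d$ and $T\ge T_0(d)$, the set of SOP means therefore has at least $n$ distinct gaps. Each contains means of efficient embedded points.*

*Proof.* Let $G$ be continuous on $[0,1]$, with $G(0)=6$. Give it slope $-1$ on the first half of each $(a_i,b_i)$, and slope $1$ elsewhere. Then $G(b)-b>4$. Define
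$$\sqrt{k(b)}=\sqrt{G(b)-b}-\sqrt{1-b}>0 .$$
The derivative of the right side is at least
$$-\frac1{\sqrt{G(b)-b}}+\frac1{2\sqrt{1-b}}>0.$$
So $k$ is strictly increasing, and we extend it linearly beyond $1$.

Now $b+F(b)=G(b)$. Since $G$ is $1$-Lipschitz, $H=G$ on $[0,1]$. The records are as claimed, and all except $0$ and the $b_i$ are strict. Apply Theorem 4.2 and (4.10). □

## 5 An example

The constants in Theorem 4.1 and Corollary 4.1 depend only on $\kappa$. Table 5.1 lists some values. The third row uses the parameters $r=0.0445$, $\eta=0.0795$, $\sigma=0.1765$ and $f=0.03$ of [7], with the jumps removed.

| $\kappa$ | $\beta$ | $d_*$ | $\alpha$ |
|---|---|---|---|
| $2/3$ | $3$ | $1/4$ | 0.689 |
| $1$ | $2+\sqrt2$ | 0.420 | 0.724 |
| 1.356 | 3.834 | 0.355 | 0.752 |
| $3/2$ | $4$ | $1/3$ | 0.761 |

Table 5.1: *The funding threshold $d_*$ and the gap exponent $\alpha$.*

In the market of the third row, consider an endowment holding at least 65%, but less than 100%, of its perpetual liability. With continuous trading, a long horizon and a large leverage cap, its fully funded target is spurious. The computation in [7] has $d\approx0.76$ and $T=20$, so our results do not apply to it.

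**Remark 5.1 (Choice of post-processing).** In Model D, keeping every point with $\gamma>\gamma_{rf}$ can retain dominated points. In Model C, this simple rule retains only efficient points, whereas the hull can delete efficient ones. In the latter case, the deleted points remain relevant to an investor who prescribes the mean rather than the risk aversion.

## 6 Conclusion

A deterministic liability and an insolvency rule suffice to produce gaps in the set of MV scalarization optimal points. For small deficits and long horizons, discrete rebalancing yields dominated embedded points, while continuous trading yields efficient points without a supporting line. In the continuous model with a large leverage cap, the effect persists up to the explicit deficit $d_*$.

The threshold $d_*$ is exact for the limiting curvature at the fully funded target. We have not shown that the whole frontier is free of gaps when $d>d_*$. This question, and the shortest horizon at which gaps appear, remain open.
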